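# Optimal Mixtures of Product Distributions for Log-Concave Densities using Adaptive Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of product distributions underlie naive Bayes models, diagonal Gaussian mixtures and mixture mean-field inference, but the size they need to represent a given density on $\mathbb R^n$ is poorly understood. For log-concave densities, Li and El Gamal showed that the latent entropy of an exact representation exceeds the dual total correlation $\mathsf D$ by at most $n^2+9n\log n$. We show that the true worst-case gap is $n\log n+O(n)$, both for the common entropy and for Wyner's common information. We then determine the number of components needed for a fixed accuracy. Up to a factor $e^{O(n)}$, the worst case is $e^{\mathsf D}n^{n}$ in reverse Kullback–Leibler divergence and $e^{\mathsf D}n^{n/2}$ in total variation. The second bound is attained by diagonal Gaussians whose bandwidths are chosen by an adaptive, coordinate-wise localization process, and no other family of product distributions improves on it.

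## 1 Introduction

A common way to model dependent variables is to make them independent given a latent one. This describes naive Bayes density estimators [20], Gaussian mixtures with diagonal covariances, and mixtures of mean-field approximations in variational inference [14]. The cost of such a model is its number of components, or the entropy of its latent variable. The smallest entropy that allows an exact representation is called the common entropy [16]. It is an exact counterpart of Wyner's common information [18, 23], and has been used to detect confounders in causal inference [15].

These quantities are hard to evaluate. They are NP-hard to compute for two discrete variables [6], and the amortized common entropy of a bivariate Gaussian, conjectured in [25], was established only recently [24]. In high dimension, one would therefore like to control them with a simple measure of dependence.

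**Exact decompositions into boxes.** The closest work to ours is that of Li and El Gamal [17]. By cutting a log-concave density into dyadic boxes, they proved that both common informations lie between the dual total correlation $\mathsf D$ and $\mathsf D+n^2+9n\log n$. This leaves an uncertainty of about $n$ nats per variable. To our knowledge, the right order of this gap has remained open.

**Approximate decompositions.** Austin [3] showed that a measure with small dual total correlation is a low-information mixture of measures that are close to products in a transportation distance. Eldan [12] used stochastic localization to obtain components with small correlations. Neither guarantee controls the total variation distance. For that distance, smoothing with a fixed bandwidth is costly. On the unit cube, for instance, Gaussian noise pushes most of the mass outside unless its standard deviation is $O(1/n)$.

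**Letting the posterior choose the bandwidths.** We observe a sample of the target through Gaussian noise, one coordinate at a time. A coordinate is refined only while its posterior variance differs from the variance it would have under a flat prior. We prove that a typical coordinate then needs a bandwidth of order only $1/\sqrt n$.

**Our contributions** are the following. *(i)* Every log-concave density is approximated in total variation by $e^{\mathsf D+O(n)}n^{n/2}$ diagonal Gaussians, and needs at least $e^{\mathsf D-O(n)}$ product components of any kind. *(ii)* The gap of [17] is at most $n\log n+5n$, and $e^{\mathsf D+O(n)}n^n$ components suffice in reverse Kullback–Leibler divergence. *(iii)* All these upper bounds are attained, up to $O(n)$ in the exponent, at every level $\mathsf D\ge n$.

**Notations.** Throughout, $n\ge2$, logarithms are natural, and $C$ and $O(\cdot)$ stand for universal constants. We write $h$ for differential entropy, $H$ for Shannon entropy, $\gamma$ for the standard Gaussian measure and $\mathrm{TV}(f,q)=\frac12\|f-q\|_1$. The vector $x$ without its $i$-th coordinate is $x_{-i}$. The conditional density of $x_i$ under $f$ is $f_i(x_i|x_{-i})$, which we set to $0$ where the marginal of $x_{-i}$ vanishes. Log-concave densities are taken upper semicontinuous.

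## 2 Mixtures of Product Distributions

**Size of a mixture.** An $r$-mixture is a density $q(x)=\sum_{w=1}^r\pi_w\prod_{i=1}^nq_{w,i}(x_i)$, where $\pi$ is a probability vector and the $q_{w,i}$ are arbitrary densities on $\mathbb R$. We let $r^{\rm TV}_\varepsilon(f)$ be the least $r$ for which some $r$-mixture has $\mathrm{TV}(f,q)\le\varepsilon$. We define $r_\varepsilon^{\rm KL}(f)$ in the same way with $\mathrm{KL}(q\|f)\le\varepsilon$, the objective of variational inference.

For $X\sim f$, Wyner's common information and the common entropy are
$$\mathsf J(f)=\inf_W I(X;W),\qquad \mathsf G(f)=\inf_W H(W).$$
Both infima are over variables $W$ given which $X_1,\dots,X_n$ are independent, with $W$ discrete in the second.

**Dual total correlation.** This generalization of mutual information [13] is
$$\mathsf D(f)=h(X)-\sum_{i=1}^n h(X_i|X_{-i}).$$
It satisfies $0\le\mathsf D\le\mathsf J\le\mathsf G$ [17]. All the quantities above are invariant under rescaling of the coordinates.

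**Log-concave densities.** We use five standard facts.

- **(F1)** Marginals and convolutions of log-concave functions are log-concave [22]. Log-concave densities decay exponentially.
- **(F2)** A log-concave density on $\mathbb R^k$ satisfies $0\le h(f)+\log\|f\|_\infty\le k$ [4].
- **(F3)** A real log-concave variable $Z$ of variance $\sigma^2$ has density at most $1/\sigma$, and $\mathbb P(Z\ge\mathbb EZ)\ge1/e$ [19].
- **(F4)** A density equal to $e^{-t|x|^2/2}$ times a log-concave function has covariance at most $I/t$ [5].
- **(F5)** For $u\in L^1(\gamma)$ of class $C^1$, $\int|u-\int u\,d\gamma|\,d\gamma\le\sqrt{\pi/2}\int|\nabla u|\,d\gamma$ [21].

## 3 Sharp Bounds for Log-Concave Densities

### 3.1 One scale per coordinate

Define
$$m_i(x_{-i})=\sup_{x_i}f_i(x_i|x_{-i}),\qquad b_i=\mathbb E\,m_i(X_{-i})=\int\sup_{x_i}f(x)\,dx_{-i}.$$
The width of the conditional law of $X_i$ is about $1/m_i$. The next lemma shows that the single number $1/b_i$ captures this width, with no loss depending on the dimension. See Appendix A for the proof.

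**Lemma 1.** *For every log-concave density, $\mathbb E[1/m_i]\le2/b_i$ and*
$$\mathsf D(f)\ \le\ h(f)+\sum_{i=1}^n\log b_i\ \le\ \mathsf D(f)+n\log(2e).\tag{1}$$

Multiplying $X_i$ by $b_i$ makes $b_i$ equal to $1$ and leaves the other $b_j$ unchanged. We call $f$ *normalized* if every $b_i$ equals $1$.

### 3.2 Approximation with adaptive Gaussian features

Our main result concerns total variation. See Appendix B for the upper bound and Appendix D.1 for the lower bound.

**Theorem 3.1.** *For every log-concave density $f$ on $\mathbb R^n$ and $0<\varepsilon\le1/8$,*
$$\mathsf D(f)-Cn\ \le\ \log r^{\rm TV}_\varepsilon(f)\ \le\ \mathsf D(f)+\tfrac12n\log n+Cn\log(1/\varepsilon).$$
*The upper bound is achieved by an equally weighted mixture of Gaussians with diagonal covariances.*

The components come from the following experiment. Draw a hidden $X\sim f$ and an independent real Brownian motion $Z$. At each time $u\ge0$, at most one coordinate is active. While $i$ is active, its clock $t_i$ and its observation $Y_i$ evolve by
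$$dt_i=du,\qquad dY_i=X_i\,du+dZ_u,$$
and otherwise they stay fixed. Let $\mathcal F_u$ be generated by the clocks and observations up to time $u$. The *deficit* of coordinate $i$ is
$$\Delta_i(u)=t_i(u)-t_i(u)^2\,\mathrm{Var}(X_i|\mathcal F_u).$$
It would vanish under a flat prior.

> **Algorithm 1: adaptive Gaussian feature**
>
> **Inputs:** $f$ and $\eta>0$. Start from $t=0$ and $Y=0$.
>
> **While** some $i$ has $t_i=0$ or $\Delta_i>\eta t_i$: activate the smallest such $i$ for a time $1/\eta$.
>
> **Result:** $W=(\bar x,t)$, where $\bar x$ is the posterior mean, and the density $\varphi_W$ of $\bigotimes_i\mathcal N(\bar x_i,1/t_i)$.

Observing one coordinate can raise the deficit of another, so it is not obvious that the algorithm stops. The next proposition bounds each deficit over the whole run. See Appendix B.2 for the proof.

**Proposition 3.1.** *Let $f$ be a smooth positive log-concave density, with $\nabla\log f$ Lipschitz and $b_i\le1$ for all $i$. Let $M_i=\sup_u\Delta_i(u)$. Then*
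$$\mathbb P(M_i>\lambda^2)\le4/\lambda\qquad\text{for all }\lambda>0.\tag{2}$$
*Algorithm 1 stops almost surely, with $t_i\le(1+M_i)/\eta$, and $\mathrm{TV}(f,\mathbb E\varphi_W)\le32\,n\eta$.*

With $\eta$ of order $1/n$, a typical bandwidth $t_i^{-1/2}$ is therefore of order $n^{-1/2}$. The last claim rests on the next lemma, by which coordinate variances alone certify that a posterior is nearly Gaussian. It is a total variation relative of the stability results of [7, 9]. See Appendix B.1 for the proof.

**Lemma 2.** *Let $d\mu=e^{-V}d\gamma$ be a centered probability measure on $\mathbb R^n$, with $V$ convex and $\nabla V$ Lipschitz. Let $\tau=n-\int|x|^2d\mu$. Then $\mathrm{TV}(\mu,\gamma)\le32\,\tau$.*

**Remark 1 (Sampling versus rounding).** Proposition 3.1 gives a continuous mixture. Rounding the means to a grid would need a mesh about $\sqrt n$ times finer than the bandwidth, which would cancel the gain. We sample the features instead, and use that they are nonnegative and, with high probability, of bounded height.

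### 3.3 Exact decompositions and variational inference

Gaussian features put some mass outside the support of $f$. Exact representations and the reverse Kullback–Leibler divergence both forbid this, so we use boxes. The construction is the dyadic one of [17], and the improvement comes from Lemma 1. See Appendix C for the proof.

**Theorem 3.2.** *For every log-concave density $f$ on $\mathbb R^n$ and $0<\varepsilon\le1/8$,*
$$\mathsf D(f)\le\mathsf J(f)\le\mathsf G(f)\le\mathsf D(f)+n\log n+5n,$$
$$\mathsf D(f)-Cn\le\log r_\varepsilon^{\rm KL}(f)\le\mathsf D(f)+n\log n+Cn\log(1/\varepsilon).$$

## 4 Extremal Examples

Let $a\ge1$ and $s(x)=\sum_ix_i$. Two simple families show that the coefficients of $n\log n$ above are optimal.

**A regression posterior.** Let $g_a(x)\propto\exp(-|x|^2/2-a^2s(x)^2/2)$. This is the posterior of a linear model with a standard Gaussian prior, after one noisy observation of the sum of its coefficients.

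**A hard constraint.** Let $u_a$ be the uniform density on $K_a=\{x:\ |x_i|\le1\text{ for }i<n,\ a|s(x)|\le1\}$.

**Proposition 4.1.** *For all $a\ge1$ and $0<\varepsilon\le1/8$:*

*(i) $\log r^{\rm TV}_\varepsilon(g_a)\ge\mathsf D(g_a)+\frac12n\log n-Cn$.*

*(ii) $\mathsf D(u_a)\le(n-1)\log a+n\log2$, while $\mathsf J(u_a)$ and $\varepsilon+\log r^{\rm KL}_\varepsilon(u_a)$ are both at least $(n-1)\log a+n\log n$.*

See Appendix D.2 for the proof. Together with Theorems 3.1 and 3.2, this determines the worst case at every level of dependence.

**Corollary 4.1.** *Let $D\ge n$ and $0<\varepsilon\le1/8$. Over all log-concave densities on $\mathbb R^n$ with $\mathsf D(f)\le D$, the suprema are as follows.*

| Quantity | Supremum |
|---|---|
| $\log r_\varepsilon^{\rm TV}$ | $D+\frac12n\log n+O(n\log(1/\varepsilon))$ |
| $\log r_\varepsilon^{\rm KL}$ | $D+n\log n+O(n\log(1/\varepsilon))$ |
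| $\mathsf J$ and $\mathsf G$ | $D+n\log n+O(n)$ |

**Discussion.** For a fixed accuracy, the dual total correlation determines the logarithm of the mixture size to within $\frac12\log n+O(1)$ nats per variable in total variation. In the variational and exact settings, it does so to within $\log n+O(1)$. We have not optimized the terms linear in $n$ or the dependence on $\varepsilon$. Locating an individual density inside these intervals remains open.

# Supplementary materials

**Outline.** Appendix A relates the dual total correlation to the scales $b_i$. Appendix B analyzes the Gaussian features, and Appendix C the decompositions into boxes. Appendix D proves the lower bounds.

## A Scales and Volumes

**Proof of Lemma 1.** We use the covariogram, as in proofs of Zhang's projection inequality [1, 2]. For $t\ge0$, let
$$\omega_i(t)=\int\min\{f(x),f(x+te_i)\}\,dx.$$
The integrand is log-concave in $(x,t)$, so $\omega_i$ is log-concave by (F1).

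Consider a log-concave density $p$ on $\mathbb R$ with maximum $m$. For $0<v<m$, the set $\{p\ge v\}$ is an interval of length $\ell(v)>0$, and $\int_0^m\ell(v)\,dv=1$. Hence
$$1-\int\min\{p(x),p(x+t)\}\,dx=\int_0^m\min\{\ell(v),t\}\,dv.\tag{3}$$
The right side is at most $mt$, and its ratio to $t$ increases to $m$ as $t\downarrow0$.

Apply (3) to $p=f_i(\cdot|X_{-i})$ and average. This gives $\omega_i(t)\ge\mathbb E(1-m_it)_+$ and, by monotone convergence, $\omega_i'(0^+)=-b_i$. Since $\omega_i(0)=1$, log-concavity gives $\omega_i(t)\le e^{-b_it}$. Integrating both bounds over $t\ge0$ yields $\mathbb E[1/(2m_i)]\le1/b_i$.

By (F2) in dimension one and Jensen's inequality,
$$-\log b_i\le\mathbb E\log(1/m_i)\le h(X_i|X_{-i})\le1+\mathbb E\log(1/m_i)\le\log(2e/b_i).$$
Summing over $i$ proves (1). ∎

**A tail estimate.** For a log-concave density on $\mathbb R^k$ with mode $x_0$, we have $\sqrt{f(x)f(x_0)}\le f((x+x_0)/2)$. Integrating and using (F2),
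$$\int\sqrt f\le2^k\|f\|_\infty^{-1/2}\le2^ke^{h(f)/2}.\tag{4}$$
For $k=n$, set $v_\delta=\delta^24^{-n}e^{-h(f)}$. Every measurable function $0\le p\le f$ then satisfies
$$\int p\,\mathbf 1\{p<v_\delta\}\le\sqrt{v_\delta}\int\sqrt f\le\delta.\tag{5}$$

## B Approximation via Adaptive Gaussian Features

### B.1 Proof of Lemma 2

Let $X\sim\mu$. By (F4), $I-\mathrm{Cov}(X)$ is positive semidefinite, and its trace is $\tau$. We may assume $\tau\le1/2$, since the claim is otherwise trivial. Then $\mathrm{Cov}(X)\succeq I/2$.

Integration by parts gives $\mathbb E[\nabla V(X)+X]=0$ and $\mathbb E\langle\nabla V(X)+X,X\rangle=n$. Therefore
$$\mathbb E\nabla V(X)=0,\qquad\mathbb E\langle\nabla V(X),X\rangle=\tau.$$
Let $U=V-\mathbb EV(X)+\tau$, so that $\mathbb EU(X)=\tau$. By convexity,
$$U(z)\ge U(x)+\langle\nabla V(x),z-x\rangle\qquad\text{for all }x,z.\tag{6}$$
Taking $x=X$ and averaging shows that $U\ge0$ everywhere.

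We claim that $U(z)\le5\tau$ whenever $|z|\le1/10$. Choose a unit vector $\theta$ with $\nabla V(z)=|\nabla V(z)|\theta$. By convexity, $U\ge U(z)$ on the half-space $\{x:\langle\theta,x\rangle\ge1/10\}$. By (F3), this half-space has probability at least $1/e-\sqrt2/10>1/5$. Since $U\ge0$ and $\mathbb EU(X)=\tau$, the claim follows.

Now apply (6) with $z$ of length $1/10$ in the direction of $\nabla V(x)$:
$$5\tau\ge U(x)+\tfrac1{10}|\nabla V(x)|-\langle\nabla V(x),x\rangle.$$
Averaging over $x=X$ gives $\mathbb E|\nabla V(X)|\le50\tau$. Finally, (F5) applied to $e^{-V}$ gives
$$\mathrm{TV}(\mu,\gamma)=\tfrac12\int|e^{-V}-1|\,d\gamma\le\tfrac12\sqrt{\pi/2}\;\mathbb E|\nabla V(X)|\le32\tau.\qquad∎$$

### B.2 Proof of Proposition 3.1

**The posterior.** The experiment is a stochastic localization [11] with diagonal control, written in the Bayesian form of [10]. The active coordinate changes only at multiples of $1/\eta$, and it is a function of past observations. Applying Bayes' rule on each interval in turn, the law of $X$ given $\mathcal F_u$ has density proportional to
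$$f(x)\exp\Big(\sum_j\big[Y_j(u)x_j-\tfrac12t_j(u)x_j^2\big]\Big).\tag{7}$$
By (F1), the $i$-th marginal of (7) is $e^{-t_ix_i^2/2}$ times a log-concave function. Hence (F4) gives
$$\Delta_i(u)\ge0.\tag{8}$$
The moments of (7) are continuous in $u$ by dominated convergence. At times when some $t_j=0$, this uses $Y_j=0$ and the exponential decay of $f$.

**Two martingales.** Let $B_i=Y_i-t_iX_i$ be the noise accumulated by coordinate $i$, and let $S_i(u)=\mathbb E[B_i(u)|\mathcal F_u]$. The derivative of (7) in $x_i$ integrates to zero, so
$$S_i(u)=-\mathbb E[\partial_i\log f(X)\,|\,\mathcal F_u].$$
Since $f$ is unimodal on every line, $\mathbb E|\partial_i\log f(X)|=\int|\partial_if|=2b_i\le2$. Thus $S_i$ is a continuous martingale started at $0$, and $\mathbb E|S_i(\rho)|\le2$ for every bounded stopping time $\rho$.

Next, $\mathrm{Var}(B_i|\mathcal F_u)=t_i^2\,\mathrm{Var}(X_i|\mathcal F_u)$. Consequently
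$$\Delta_i(u)-S_i(u)^2=\mathbb E[t_i(u)-B_i(u)^2\,|\,\mathcal F_u].\tag{9}$$
In the larger filtration generated by $X$ and $Z$, the process $B_i$ is a martingale with quadratic variation $t_i(u)\le u$. So $t_i-B_i^2$ is a martingale in that filtration. It follows that (9) is a continuous $(\mathcal F_u)$-martingale started at $0$.

**The maximal inequality.** Let $\rho$ be the first time at which $|S_i|\ge\lambda$ or $\Delta_i\ge\lambda^2$. By continuity, $|S_i|\le\lambda$ up to time $\rho$. Optional stopping in (9) gives, for every $u$,
$$\mathbb E\Delta_i(\rho\wedge u)=\mathbb ES_i(\rho\wedge u)^2\le\lambda\,\mathbb E|S_i(\rho\wedge u)|\le2\lambda.$$
By (8) and Markov's inequality, letting $u\to\infty$,
$$\mathbb P(\rho<\infty,\ \Delta_i(\rho)\ge\lambda^2)\le2/\lambda.$$
Doob's inequality gives $\mathbb P(\sup_u|S_i(u)|\ge\lambda)\le2/\lambda$. If $M_i>\lambda^2$, one of these two events occurs. This proves (2).

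**The final state.** Whenever coordinate $i$ is selected, $t_i\le M_i/\eta$. So $t_i\le(1+M_i)/\eta$ at all times. Each $M_i$ is almost surely finite, so the algorithm stops almost surely.

At that time, $t_i>0$ and $0\le1-t_i\mathrm{Var}(X_i|\mathcal F_u)\le\eta$ for all $i$. By (7), the posterior law of $(\sqrt{t_i}(X_i-\bar x_i))_{i\le n}$ satisfies the hypotheses of Lemma 2 with $\tau\le n\eta$. The final posterior is therefore within $32n\eta$ of $\varphi_W$ in total variation. Its expectation is $f$, so convexity gives $\mathrm{TV}(f,\mathbb E\varphi_W)\le32n\eta$. ∎

### B.3 Proof of the upper bound in Theorem 3.1

Assume that $f$ is normalized, and set $\delta=\varepsilon/7$ and $\eta=\delta/(32n)$. Let $\tilde f=f*\mathcal N(0,\sigma^2I)$, with $\sigma$ small enough that $\mathrm{TV}(f,\tilde f)\le\delta$.

The density $\tilde f$ is smooth and positive, and $-\sigma^{-2}I\preceq\nabla^2\log\tilde f\preceq0$. Convolution does not increase $\int\sup_{x_i}f\,dx_{-i}$, so Proposition 3.1 applies to $\tilde f$. The resulting mixture $g=\mathbb E\varphi_W$ satisfies $\mathrm{TV}(f,g)\le2\delta$.

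**Height of the features.** By (2), $\mathbb EM_i^{1/4}\le\int_0^\infty\min\{1,4/v^2\}\,dv=4$. The AM–GM inequality then gives
$$\mathbb E\prod_i(1+M_i)^{1/(4n)}\le5.$$
Since $\|\varphi_W\|_\infty=\prod_i\sqrt{t_i/2\pi}$, Markov's inequality shows that, with probability at least $1-\delta$,
$$\|\varphi_W\|_\infty\le\Psi:=(2\pi\eta)^{-n/2}(5/\delta)^{2n}.$$

**Sampling.** This step is a soft-covering argument [23]. Sampling of bounded nonnegative features is also used to factorize kernels in [8].

Let $\Omega=\{f\ge v_\delta\}$. Then $|\Omega|\le1/v_\delta$, and (5) gives $g(\Omega^c)\le3\delta$. Draw independent copies $W_1,\dots,W_r$ of $W$, and let $q=\frac1r\sum_j\varphi_{W_j}$.

Define $q^\circ$ and $g^\circ=\mathbb Eq^\circ$ by replacing with zero every feature of height greater than $\Psi$. Both $\mathbb E\|q-q^\circ\|_1$ and $\|g-g^\circ\|_1$ are at most $\delta$. The remaining features take values in $[0,\Psi]$, so $\mathrm{Var}\,q^\circ(x)\le\Psi g^\circ(x)/r$. Hence
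$$\mathbb E\|q-g\|_1\le2\delta+2g(\Omega^c)+\int_\Omega\sqrt{\Psi g^\circ/r}\ \le\ 8\delta+\sqrt{\frac{\Psi}{r\,v_\delta}},$$
where the last step is Cauchy–Schwarz.

For $r=\lceil\Psi/(\delta^2v_\delta)\rceil$, some realization has $\mathrm{TV}(f,q)\le2\delta+9\delta/2\le\varepsilon$. Since $h(f)\ge0$ by (1),
$$\log r\le h(f)+\tfrac12n\log n+Cn\log(1/\varepsilon).$$
Finally, (1) gives $h(f)\le\mathsf D(f)+n\log(2e)$. ∎

## C Decompositions into Boxes: Proof of Theorem 3.2

Assume that $f$ is normalized. For $\ell>0$, let $f^\ell(x)$ be the infimum of $f$ over the half-open cube of the grid $\ell\mathbb Z^n$ that contains $x$. We first show, by the erosion argument of [17], that
$$\int(f-f^\ell)\le2n\ell.\tag{10}$$
Set $p_0=f$ and $p_i(x)=\min_\pm p_{i-1}(x\pm\ell e_i)$. Each $p_i$ is log-concave and at most $p_{i-1}$. Moreover, $p_n(x)$ is the infimum of $f$ on $x+[-\ell,\ell]^n$, so $p_n\le f^\ell$.

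On a line parallel to $e_i$, passing from $p_{i-1}$ to $p_i$ shortens each superlevel interval by at most $2\ell$. Therefore
$$\int(p_{i-1}-p_i)\le2\ell\int\sup_{x_i}f\,dx_{-i}=2\ell.$$
Summing over $i$ proves (10).

**Common entropy.** Let $\ell_j=2^{-j}/(4n)$ and $F_j=f^{\ell_j}$ for $j\ge0$, and let $F_{-1}=0$. By (10), $F_j\uparrow f$ almost everywhere.

Let $(L,X)$ have joint density $(j,x)\mapsto F_j(x)-F_{j-1}(x)$, so that $X\sim f$. Let $W$ consist of $L$ and the grid cube of side $\ell_L$ that contains $X$. The joint density is constant on that cube. Given $W$, the vector $X$ is thus uniform on a cube, and its coordinates are independent.

By (10), $\mathbb P(L>j)\le2^{-j-1}$, so $\mathbb EL\le1$. The geometric law maximizes entropy for a given mean, so $H(W|X)\le H(L)\le2\log2$. Hence
$$H(W)=H(W|X)+h(X)-h(X|W)\le2\log2+h(f)+n\log(4n)+n\log2.$$
By (1), this is at most
$$\mathsf D(f)+n\log n+(1+4\log2)n+2\log2\ \le\ \mathsf D(f)+n\log n+5n.$$

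**Reverse Kullback–Leibler divergence.** Let $\delta=\varepsilon/4$ and $\ell=\delta/(2n)$, and let $p=f^\ell\,\mathbf 1\{f^\ell\ge v_\delta\}$. By (5) and (10), $\int p\ge1-2\delta$.

The density $q=p/\int p$ is a mixture of uniform laws on cubes. It satisfies $q\le f/(1-2\delta)$, so $\mathrm{KL}(q\|f)\le\varepsilon$. Each retained cube has $f$-mass at least $v_\delta\ell^n$, so there are at most $1/(v_\delta\ell^n)$ of them. With (1), this gives the upper bound.

For the lower bound, Pinsker's inequality gives $r_\varepsilon^{\rm KL}\ge r^{\rm TV}_{1/4}$, and Lemma 3(i) below applies. ∎

## D Lower Bounds

### D.1 A general lower bound

Part (i) of the next lemma gives the lower bounds on the number of components in Theorems 3.1 and 3.2. Part (ii) will give the additional factor $n^{n/2}$.

**Lemma 3.** *Let $f$ be log-concave, let $q$ be an $r$-mixture, and let $(W,X)$ be a label and a sample drawn from $q$.*

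*(i) If $\mathrm{TV}(f,q)\le1/4$, then $\log r\ge\mathsf D(f)-Cn$.*

*(ii) Suppose that $\mathrm{TV}(f,q)\le1/8$. Let $\psi_{w,i}\ge0$ satisfy $\int\psi_{w,i}(x_i)f_i(x_i|x_{-i})\,dx_i\le1$ for all $w$, $i$ and $x_{-i}$. If $\prod_i\psi_{W,i}(X_i)\ge R$ with probability at least $3/5$, then $\log r\ge\mathsf D(f)+\log R-Cn$.*

**Proof.** Both statements are invariant under rescaling, so assume that $f$ is normalized. In case (i), take $\psi_{w,i}=1$ and $R=1$.

By (4) in dimension one and Lemma 1,
$$\int f(x)\,f_i(x_i|x_{-i})^{-1/2}\,dx\le2\,\mathbb E_f\,m_i^{-1/2}\le2\sqrt2.$$
By the AM–GM and Markov inequalities, the set $\Gamma=\{x:\prod_if_i(x_i|x_{-i})\ge800^{-n}\}$ has $f(\Gamma^c)\le1/10$. Now consider three events under the law of $(W,X)$.

1. **$\pi_W\ge1/(20r)$.** This fails with probability at most $1/20$.

2. **$\prod_iq_{W,i}(X_i)\ge20^{-n}\prod_i\psi_{W,i}(X_i)f_i(X_i|X_{-i})$.** Given $(W,X_{-i})$, the variable $X_i$ has density $q_{W,i}$. So each ratio $\psi_{W,i}f_i/q_{W,i}$ has expectation at most $1$. By the AM–GM and Markov inequalities, this event fails with probability at most $1/20$.

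3. **$q(X)\le2f(X)$ and $X\in\Gamma$.** On $\{q>2f\}$ we have $q\le2(q-f)$. So this event fails with probability at most $2\,\mathrm{TV}(f,q)+2f(\Gamma^c)$.

The total failure probability is at most $0.8$ in case (i) and $0.55$ in case (ii). In both cases, some outcome satisfies all three events together with $\prod_i\psi_{W,i}(X_i)\ge R$. At that outcome,
$$2\|f\|_\infty\ge q(X)\ge\pi_W\prod_iq_{W,i}(X_i)\ge\frac{R}{20r}\,16000^{-n}.$$
By (F2) and (1), $-\log\|f\|_\infty\ge h(f)-n\ge\mathsf D(f)-n$. Both claims follow. ∎

### D.2 Proofs of Proposition 4.1 and Corollary 4.1

**The regression posterior.** Let $q=\sum_w\pi_wq_w$ be an $r$-mixture with $\mathrm{TV}(g_a,q)\le1/8$. Under $g_a$, the variable $as(x)$ is centered with variance $na^2/(1+na^2)\le1$. Hence $q(a|s|\le4)\ge13/16$.

Call $w$ *good* if $q_w(a|s|\le4)\ge1/16$. The good labels have total weight at least $3/4$.

Fix a good $w$, and let $\chi_i$ be the characteristic function of $q_{w,i}$. We use the Fourier argument behind Esseen's concentration inequality. With $c_0=e^{-8}/16$,
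$$c_0\le\int e^{-a^2s(x)^2/2}q_w(x)\,dx=\int_{\mathbb R}\prod_i\chi_i(a\xi)\,d\gamma(\xi).$$
The interval $|\xi|<c_0/2$ has Gaussian measure less than $c_0/2$. So there is a $\xi$ with $|\xi|\ge c_0/2$ and $\prod_i|\chi_i(a\xi)|\ge c_0/2$.

Let $\theta_i$ be the argument of $\chi_i(a\xi)$, and set $d_i(x_i)=1-\cos(a\xi x_i-\theta_i)\ge0$. Then
$$\mathbb E_{q_w}\sum_id_i=\sum_i\big(1-|\chi_i(a\xi)|\big)\le\log(2/c_0)\le12.$$
Thus $\sum_id_i\le60$ with $q_w$-probability at least $4/5$.

Under $g_a$ and given $x_{-i}$, the variable $a\xi x_i$ is Gaussian with standard deviation $a|\xi|/\sqrt{1+a^2}\ge c_0/\sqrt8$. Its density modulo $2\pi$ is therefore bounded by a universal constant. Since $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$, there is a universal $C_1$ such that
$$\mathbb E_{g_a}[e^{-nd_i}\,|\,x_{-i}]\le C_1/\sqrt n.$$

Take $\psi_{w,i}=(\sqrt n/C_1)\,e^{-nd_i}$ for good $w$, and $\psi_{w,i}=1$ otherwise. With probability at least $\frac34\cdot\frac45=\frac35$,
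$$\prod_i\psi_{W,i}(X_i)\ge R:=\big(e^{-60}\sqrt n/C_1\big)^n.$$
Lemma 3(ii) now gives part (i) of the proposition.

**The hard constraint.** Under $u_a$, the variables $x_1,\dots,x_{n-1}$ and $as(x)$ are independent and uniform on $[-1,1]$. Hence $|K_a|=2^n/a$.

For small $t$, we have $\omega_n(t)=1-at/2$, and $\omega_i(t)=(1-t/2)(1-at/2)$ for $i<n$. So $b_i=-\omega_i'(0^+)\le a$, and (1) gives
$$\mathsf D(u_a)\le n\log2+(n-1)\log a.$$

Let $\nu$ be a product measure concentrated on $K_a$. The convex hull of its support is a box contained in $K_a$. The side lengths of this box sum to at most $2/a$, so its volume is at most $(2/(an))^n$. Its $u_a$-mass is thus at most $\kappa:=a^{1-n}n^{-n}$.

It follows that $\mathrm{KL}(\nu\|u_a)\ge\log(1/\kappa)$. Averaging over the conditional laws of $X$ given $W$ yields $\mathsf J(u_a)\ge\log(1/\kappa)$.

Similarly, an $r$-mixture $q$ with $\mathrm{KL}(q\|u_a)<\infty$ is concentrated on a union of at most $r$ such boxes. So $\mathrm{KL}(q\|u_a)\ge\log(1/(r\kappa))$. This proves part (ii). ∎

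**Proof of Corollary 4.1.** The upper bounds are Theorems 3.1 and 3.2.

The precision matrix of $g_a$ is $I+a^2\mathbf 1\mathbf 1^T$, so
$$\mathsf D(g_a)=\tfrac n2\log(1+a^2)-\tfrac12\log(1+na^2).$$
This is continuous in $a$, smaller than $n$ at $a=1$, and unbounded. Choosing $a$ with $\mathsf D(g_a)=D$ gives the first row.

For the other two rows, choose $a\ge1$ with $(n-1)\log a+n\log2=D$. Then apply Proposition 4.1(ii) and $\mathsf G\ge\mathsf J$. ∎
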